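# A SHORT PROOF OF THE YAO–YEN CODERIVATIVE ESTIMATE FOR A PARAMETRIC AFFINE VARIATIONAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A\in\mathbb R^{m\times n}$ be an arbitrary fixed matrix and let $\Delta(A,b)=\{x\in\mathbb R^n: Ax\leqslant b\}$. Yao and Yen gave an upper estimate for the normal coderivative of the map $(x,b)\mapsto N(x;\Delta(A,b))$ in terms of an unspecified index set and an unspecified face of a polyhedral cone. We write both objects down in advance and verify the estimate from a single inequality. The proof uses no formula for the Fréchet normal cone to the graph, no calculus rule, and no subsequence. We also give a short proof of their exact formula for fixed $b$, and determine when our explicit form of the estimate is an equality.

*Mathematics Subject Classification.* 49J40, 49J52, 49J53.

*Key words and phrases.* Affine variational inequality, moving polyhedron, normal coderivative, feasible direction, pseudo-face.

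## 1. Introduction

The stationary points of a quadratic function under linear inequality constraints are the solutions of an *affine variational inequality*

$$0\in Mx+q+N(x;\Delta(A,b)).\tag{1.1}$$

In this inclusion $M\in\mathbb R^{n\times n}$ and $A\in\mathbb R^{m\times n}$ are fixed, $(q,b)\in\mathbb R^n\times\mathbb R^m$ is a parameter, and $\Delta(A,b)=\{x: Ax\leqslant b\}$. The normal cone is that of convex analysis, and it is empty for $x\notin\Delta(A,b)$.

Yao and Yen [12, 13] studied the stability of (1.1) through the normal coderivatives of

$$F_2(x,b)=N(x;\Delta(A,b))\qquad\text{and}\qquad F_3(x)=N(x;\Delta(A,b))\quad(b\text{ fixed}).$$

We keep their notation and denote the graphs of these maps by $\Omega_2$ and $\Omega_3$. Their main result [12, Theorem 4.3], restated for coderivatives in [12, Theorem 4.5], is the following. If $(x^*,b^*,v^*)$ is a limiting normal to $\Omega_2$ at $(x,b,v)$, then there are a set $I'$ of active indices, with $v\in\operatorname{pos}\{A_i^T:i\in I'\}$, and a closed face $Q$ of $\{u:A_{I'}u\leqslant0\}\cap v^\perp$ such that

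$$(x^*,v^*)\in Q^*\times Q,\qquad x^*=-A_{I'}^Tb^*_{I'},\qquad b_i^*=0\quad(i\notin I').\tag{1.2}$$

The proof in [12] has three layers. Necessary conditions are found for Fréchet normals to $\Omega_3$, and these are then extended to $\Omega_2$. Finally, subsequences are extracted along which the active set and a critical cone are constant, and that cone is identified as a face.

Several later papers sharpen the result. Nam [9] worked in reflexive Banach spaces and addressed the questions left open in [12]. Qui [10] found an exact Fréchet coderivative formula and estimates for the normal coderivative with no independence assumption. Huy and Yao [5] gave exact formulae for both coderivatives. These works also go through the Fréchet normal cone to the graph. Another route is to write $F_2(x,b)=A^TN(Ax-b;\mathbb R^m_-)$ and apply second-order chain rules of the kind developed in [1, 7]. That route needs the calculus theorems, the coderivative formula for the orthant, and control of the multipliers in the limit.

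The purpose of this note is to prove (1.2), for every $A$, without any of this preparation. We take for $I'$ the set of active indices with $A_iv^*\leqslant0$, and for $Q$ the smallest face of $\{u:A_{I'}u\leqslant0\}$ containing $v^*$. Then $v^*\in Q$ holds by definition. Moreover, one fixed cone of directions is eventually feasible along any sequence defining the limiting normal. This gives a single inequality, and the other relations in (1.2) follow from it by substitution. In particular, the case of fixed $b$ is not needed.

Several ingredients are borrowed. The test directions occur in [12, Lemmas 3.1 and 4.1]. Sorting the active indices by the sign of $A_iv^*$ is familiar from the coderivative formulae for fixed polyhedra of Henrion and Römisch [4] and of Henrion, Mordukhovich and Nam [3]. The latter paper also describes faces by pairs of index sets. The simplification here comes from using the sign pattern as the starting point of the proof. Our additional conclusions (a sign condition on $b^*$ and a criterion for equality) are close to the results of [5, 9, 10], and no priority is claimed for them.

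Section 2 contains the definitions and one short lemma. Section 3 proves the exact formula of [12, Theorems 3.3 and 3.7] for $F_3$. The main result is Theorem 4.1, whose proof can be read directly after Section 2.

## 2. Normal cones, coderivatives, and feasible directions

Let $\Omega$ be a closed subset of a Euclidean space and let $z\in\Omega$. The *Fréchet normal cone* $\widehat N(z;\Omega)$ consists of the vectors $z^*$ with

$$\langle z^*,\widetilde z-z\rangle\leqslant o(\|\widetilde z-z\|)\qquad\text{as }\widetilde z\to z,\ \widetilde z\in\Omega.$$

The *limiting* (or *Mordukhovich*) *normal cone* $N(z;\Omega)$ consists of the limits of sequences $z_k^*\in\widehat N(z_k;\Omega)$ with $z_k\in\Omega$ and $z_k\to z$; see [6, Theorem 1.6]. For a multifunction $\Phi$ with closed graph, the *normal coderivative* is

$$D^*\Phi(x,y)(y^*)=\{x^*:(x^*,-y^*)\in N((x,y);\operatorname{gph}\Phi)\}.$$

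A direction $d$ is *feasible* for $\Omega$ at $z$ if $z+td\in\Omega$ for all small $t>0$. Taking $\widetilde z=z+td$ gives

$$\langle z^*,d\rangle\leqslant0\qquad\text{if }z^*\in\widehat N(z;\Omega)\text{ and }d\text{ is feasible at }z.\tag{2.1}$$

Put $J=\{1,\dots,m\}$. We write $A_i$ for the rows of $A$, $e_i$ for the unit vectors of $\mathbb R^m$, and $Q^*$ for the negative dual of a cone $Q$. A subscript $I\subset J$ selects rows or components. For $P\subset I\subset J$, let

$$K_I=\operatorname{pos}\{A_i^T:i\in I\},\qquad T_I=\{u:A_Iu\leqslant0\},\qquad Q(I,P)=\{u\in T_I:A_Pu=0\},$$

where $\operatorname{pos}$ denotes the set of nonnegative combinations and $K_\emptyset=\{0\}$.

For $Ax\leqslant b$, let $I(x,b)=\{i\in J:A_ix=b_i\}$. The cones $K_I$ are closed [11, Theorem 19.1], and $N(x;\Delta(A,b))=K_{I(x,b)}$ by the Farkas lemma [11, Corollary 22.3.1]. Hence

$$(x,b,v)\in\Omega_2\iff Ax\leqslant b,\ \ A_Px=b_P,\ \ v\in K_P\ \text{ for some }P\subset J.\tag{2.2}$$

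In particular, $\Omega_2$ and its section $\Omega_3$ are closed.

As in [12], a *closed face* of a polyhedral cone is obtained by turning some of its defining inequalities into equalities. If $v\in K_P$, then $A_Pu=0$ implies $\langle v,u\rangle=0$. Therefore

$$Q(I,P)\text{ is a closed face of }T_I\cap v^\perp\qquad\text{if }P\subset I\text{ and }v\in K_P.\tag{2.3}$$

**Lemma 2.1.** *Let $v\in K_I$, $v^*\in\widehat N(v;K_I)$, and $P=\{i\in I:A_iv^*=0\}$. Then $A_Iv^*\leqslant0$ and $v\in K_P$.*

*Proof.* Write $v=\sum_{i\in I}\lambda_iA_i^T$ with $\lambda_i\geqslant0$. For $i\in I$ the direction $A_i^T$ is feasible for $K_I$ at $v$, so $A_iv^*\leqslant0$. If $\lambda_i>0$, then $-A_i^T$ is feasible too, so $i\in P$. □

## 3. Normal coderivative of $F_3$: the fixed polyhedron

Fix $b$ and put $C=\Delta(A,b)$. The *pseudo-face* associated with $I\subset J$ is $\mathcal F_I=\{x\in C:I(x,b)=I\}$. The tangent cone to $C$ at each point of $\mathcal F_I$ is $T_I$, which is denoted by $T(\mathcal F_I;C)$ in [12].

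The next lemma serves only for lower estimates. It is a standard finiteness argument; compare the end of the proof of [8, Theorem 3.4].

**Lemma 3.1.** *Let $(x,b,v)\in\Omega_2$. If $(\widetilde x,\widetilde b,\widetilde v)\in\Omega_2$ is close enough to $(x,b,v)$, then $L=I(\widetilde x,\widetilde b)$ satisfies $L\subset I(x,b)$ and $v\in K_L$.*

*Proof.* Inactive constraints stay inactive nearby, so $L\subset I(x,b)$. The finitely many closed cones $K_I$ that do not contain $v$ all miss some neighborhood of $v$. When $\widetilde v$ lies in this neighborhood, $K_L$ is not one of them, because $\widetilde v\in K_L$. □

We can now prove [12, Theorem 3.3], which is an alternative form of a formula of Dontchev and Rockafellar [2]. The points $(x_t,v_t)$ below are chosen essentially as in [12].

**Theorem 3.2.** (Limiting normals to $\Omega_3$). *For every $(x,v)\in\Omega_3$,*

$$N((x,v);\Omega_3)=\bigcup_{(I',Q)}Q^*\times Q,\tag{3.1}$$

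*where $I'$ runs over the subsets of $I(x,b)$ with $\mathcal F_{I'}\neq\emptyset$ and $v\in K_{I'}$, and $Q$ runs over the closed faces of $T_{I'}\cap v^\perp$.*

*Proof.* Let $(x_k,v_k)\to(x,v)$ in $\Omega_3$ and $(x_k^*,v_k^*)\to(x^*,v^*)$, with $(x_k^*,v_k^*)\in\widehat N((x_k,v_k);\Omega_3)$. Along a subsequence, the sets $I'=I(x_k,b)$ and $P=\{i\in I':A_iv_k^*=0\}$ do not depend on $k$. Then $\mathcal F_{I'}\neq\emptyset$ and $I'\subset I(x,b)$. Put $Q=Q(I',P)$.

Since $\{x_k\}\times K_{I'}\subset\Omega_3$, we have $v_k^*\in\widehat N(v_k;K_{I'})$. Lemma 2.1 gives $v_k^*\in Q$ and $v_k\in K_P$. By (2.2), every $(u,0)$ with $u\in Q$ is feasible at $(x_k,v_k)$, so $x_k^*\in Q^*$. In the limit, $(x^*,v^*)\in Q^*\times Q$ and $v\in K_P$. By (2.3), the pair $(I',Q)$ occurs in (3.1).

For the opposite inclusion, take a pair $(I',Q)$ as in (3.1) and $(x^*,v^*)\in Q^*\times Q$. Write $Q=Q(I',P)\cap v^\perp$ with $P\subset I'$, and choose $x'\in\mathcal F_{I'}$. For $0<t<1$, set

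$$x_t=(1-t)x+tx'\in\mathcal F_{I'},\qquad v_t=v+t\sum_{i\in P}A_i^T\in K_{I'}.$$

Then $(x_t,v_t)\in\Omega_3$. For $u\in T_{I'}$, every term of $\langle v_t,u\rangle=\langle v,u\rangle+t\sum_{i\in P}A_iu$ is nonpositive. Hence $Q=T_{I'}\cap v_t^\perp$.

Let $(\widetilde x,\widetilde v)\in\Omega_3$ be near $(x_t,v_t)$ and put $L=I(\widetilde x,b)$. By Lemma 3.1, $L\subset I'$ and $v_t\in K_L$. Since $\widetilde x-x_t\in T_{I'}$ and $A_L(\widetilde x-x_t)=0$, we get $\widetilde x-x_t\in Q$. Also, $\widetilde v\in K_{I'}$. Consequently,

$$\langle x^*,\widetilde x-x_t\rangle\leqslant0,\qquad\langle v^*,\widetilde v-v_t\rangle=\langle v^*,\widetilde v\rangle\leqslant0.$$

Thus $(x^*,v^*)\in\widehat N((x_t,v_t);\Omega_3)$, and it remains to let $t\downarrow0$. □

By the definition of the coderivative, this gives [12, Theorem 3.7].

**Theorem 3.3.** (Normal coderivative of $F_3$). *Let $(x,v)\in\Omega_3$ and $v^*\in\mathbb R^n$. Then $x^*\in D^*F_3(x,v)(v^*)$ if and only if $(x^*,-v^*)\in Q^*\times Q$ for some pair $(I',Q)$ occurring in (3.1).*

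## 4. Normal coderivative of $F_2$: the moving polyhedron

The following statement contains [12, Theorem 4.3]. In addition, it names $I'$ and $Q$ and gives a sign condition on $b^*$.

**Theorem 4.1.** (Limiting normals to $\Omega_2$). *Let $(x,b,v)\in\Omega_2$ and $(x^*,b^*,v^*)\in N((x,b,v);\Omega_2)$. Put*

$$I'=\{i\in I(x,b):A_iv^*\leqslant0\},\qquad P=\{i\in I(x,b):A_iv^*=0\},\tag{4.1}$$

*and $Q=Q(I',P)$. Then $v\in K_P\subset K_{I'}$, the cone $Q$ is a closed face of $T_{I'}\cap v^\perp$, $(x^*,v^*)\in Q^*\times Q$, and*

$$x^*=-A_{I'}^Tb^*_{I'},\qquad b^*_{J\setminus I'}=0,\qquad b^*_{I'\setminus P}\leqslant0.\tag{4.2}$$

*Proof.* Choose $z_k=(x_k,b_k,v_k)\to(x,b,v)$ in $\Omega_2$ and $(x_k^*,b_k^*,v_k^*)\in\widehat N(z_k;\Omega_2)$ converging to $(x^*,b^*,v^*)$. Let $I_k=I(x_k,b_k)$ and $P_k=\{i\in I_k:A_iv_k^*=0\}$. Since $\{(x_k,b_k)\}\times K_{I_k}\subset\Omega_2$, we have $v_k^*\in\widehat N(v_k;K_{I_k})$, and Lemma 2.1 gives

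$$A_{I_k}v_k^*\leqslant0,\qquad v_k\in K_{P_k}.$$

Any of the strict inequalities $A_ix<b_i$, $A_iv^*>0$, $A_iv^*<0$ that holds at the limit also holds for the terms with large $k$. Hence

$$I_k\subset I'\quad\text{and}\quad P_k\subset P\qquad\text{for all large }k.\tag{4.3}$$

As $K_P$ is closed, $v\in K_P$. By (2.3), $Q$ is a closed face of $T_{I'}\cap v^\perp$, and it contains $v^*$ by definition.

Now let $(u,\beta)\in\mathbb R^n\times\mathbb R^m$ satisfy $A_{I'}u\leqslant\beta_{I'}$ and $A_Pu=\beta_P$, and let $k$ be large. By (4.3), for small $t>0$ we have $A(x_k+tu)\leqslant b_k+t\beta$, with equality in the rows of $P_k$. Since $v_k\in K_{P_k}$, (2.2) shows that $(u,\beta,0)$ is feasible at $z_k$. Applying (2.1) and letting $k\to\infty$, we obtain

$$\langle x^*,u\rangle+\langle b^*,\beta\rangle\leqslant0\qquad\text{whenever }A_{I'}u\leqslant\beta_{I'},\ A_Pu=\beta_P.\tag{4.4}$$

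The remaining assertions are instances of (4.4):

- $(u,0)$ with $u\in Q$ gives $x^*\in Q^*$;
- $(0,\pm e_i)$ with $i\notin I'$ gives $b_i^*=0$;
- $(0,e_i)$ with $i\in I'\setminus P$ gives $b_i^*\leqslant0$;
- $(u,Au)$ with arbitrary $u\in\mathbb R^n$ gives $x^*=-A^Tb^*=-A_{I'}^Tb^*_{I'}$. □

**Remark 4.2.** The symbol $T(\mathcal F_{I'};C)$ of [12] needs care when $\mathcal F_{I'}$ is empty. The proof of Theorem 3.3 there uses $\mathcal F_{I'}\neq\emptyset$, while the proof of Theorem 4.3 uses the symbol for $T_{I'}$ with no such restriction. We have followed both usages, and neither can be replaced by the other.

Indeed, let $A=(1,-1)^T$ and $(x,b,v)=0$. The only nonempty pseudo-face is $\mathcal F_J$, and $T_J=\{0\}$. Here $\Omega_3=\{0\}\times\mathbb R$, so admitting $I'=\emptyset$ in (3.1) would add the vector $(0,1)$, which is not a normal. On the other hand, $(x^*,b^*,v^*)=(0,0,1)$ is a Fréchet normal to $\Omega_2$ at $(0,(t,t),0)$ for each $t>0$. It is therefore a limiting normal at the origin, and it does not satisfy (1.2) with $I'=J$.

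Replacing $v^*$ by $-v^*$ in Theorem 4.1 yields [12, Theorem 4.5], again with explicit data.

**Theorem 4.3.** (Normal coderivative of $F_2$). *Let $(x,b,v)\in\Omega_2$, $v^*\in\mathbb R^n$, and $(x^*,b^*)\in D^*F_2(x,b,v)(v^*)$. Put*

$$I'=\{i\in I(x,b):A_iv^*\geqslant0\},\qquad P=\{i\in I(x,b):A_iv^*=0\},\qquad Q=Q(I',P).$$

*Then $v\in K_P\subset K_{I'}$, the cone $Q$ is a closed face of $T_{I'}\cap v^\perp$, $(x^*,-v^*)\in Q^*\times Q$, and (4.2) holds.*

We finish by determining when the estimate is exact. Nothing above depends on this supplement.

**Proposition 4.4.** (The case of equality). *Let $(x,b,v)\in\Omega_2$ and $v^*\in\mathbb R^n$. Define $I'$ and $P$ by (4.1), and let $E$ be the convex cone of the pairs $(x^*,b^*)$ satisfying (4.2). If $v\notin K_P$, then $D^*F_2(x,b,v)(-v^*)=\emptyset$. If $v\in K_P$, then*

$$D^*F_2(x,b,v)(-v^*)\subset E,$$

*with equality if and only if the rows $A_i$, $i\in P$, are linearly independent.*

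*Proof.* By Theorem 4.1, only the criterion for equality needs proof. Let $v\in K_P$.

Suppose the rows are independent, and let $(x^*,b^*)\in E$. For $t>0$, put

$$b_t=b+t\sum_{i\notin I'}e_i,\qquad v_t=v+t\sum_{i\in P}A_i^T.$$

Then $I(x,b_t)=I'$ and $(x,b_t,v_t)\in\Omega_2$. Let $(\widetilde x,\widetilde b,\widetilde v)\in\Omega_2$ be near this point and put $L=I(\widetilde x,\widetilde b)$. By Lemma 3.1, $L\subset I'$ and $v_t\in K_L$. Since $\langle v^*,v_t\rangle=0$ and $A_iv^*<0$ for $i\in I'\setminus P$, in fact $v_t\in K_{L\cap P}$. The unique expansion of $v_t$ in the vectors $A_i^T$, $i\in P$, has only positive coefficients, so $P\subset L$. By (4.2),

$$\langle x^*,\widetilde x-x\rangle+\langle b^*,\widetilde b-b_t\rangle+\langle v^*,\widetilde v-v_t\rangle=\sum_{i\in I'\setminus P}b_i^*(\widetilde b_i-A_i\widetilde x)+\langle v^*,\widetilde v\rangle\leqslant0.$$

Thus $(x^*,b^*,v^*)\in\widehat N((x,b_t,v_t);\Omega_2)$. Letting $t\downarrow0$ gives $(x^*,b^*)\in D^*F_2(x,b,v)(-v^*)$.

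Conversely, suppose equality holds. For $b^*=\sum_{i\in P}e_i$, the triplet $(-A^Tb^*,b^*,v^*)$ is then a limiting normal. Take sequences for it as in the proof of Theorem 4.1. Fix $k$ so large that (4.3) holds and $(b_k^*)_i>0$ for all $i\in P$. By Carathéodory's theorem for cones [11, Section 17], $v_k\in K_B$ for some $B\subset P_k\subset P$ indexing linearly independent rows. If there were an index $i\in P\setminus B$, then $(0,e_i,0)$ would be feasible at $z_k$ by (2.2), and (2.1) would give $(b_k^*)_i\leqslant0$. Hence $B=P$. □
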